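\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}

\title{The Adaptivity Gap of Influence Maximization with Full-Adoption Feedback under General Constraints Is $\Theta(\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the adaptivity gap of influence maximization in the independent cascade model with full-adoption feedback when the seeds must obey an arbitrary prefix-closed constraint. If feedback from different seeds were independent, this gap would be $2$. We show that with cascades it is $\Theta(\log k)$, where $k$ is the largest feasible number of seeds, and $\Theta(\log n)$ on graphs with $n$ nodes. The upper bound is $16\ln(4k)$ on every directed graph, and it is achieved by seeding the nodes that the adaptive policy selects in a single simulated run. Even under a cardinality constraint, the previous bounds in terms of $k$ alone were $k$ for directed graphs and $5\sqrt{k}$ for undirected graphs. The lower bound holds already for in-arborescences with a travel budget, whereas the gap for out-arborescences is at most $e$ under every constraint. The main tool is an inequality showing that a cascade which overlaps heavily with earlier seeds must destroy part of the correlation they left behind.
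\end{abstract}

\section{Introduction}
\label{sec:intro}

In {\em influence maximization} (IM)~\cite{KKT03}, one chooses seed nodes in a network so that a random cascade started from them reaches as many nodes as possible. In the adaptive version with {\em full-adoption feedback}~\cite{GK11}, the seeds are chosen one at a time, and each cascade is observed to its end before the next choice. Waiting for cascades is slow, so one wants to know how much is lost by fixing the seeds in advance. The worst-case ratio between the best adaptive policy and the best fixed seed set is the {\em adaptivity gap}.

When different choices return independent feedback, this question has a complete answer. For a monotone submodular objective the gap is $2$ under arbitrary {\em prefix-closed} constraints~\cite{BSZ19}. These include cardinality, matroid and knapsack constraints, as well as precedence constraints and limits on the distance travelled to visit the chosen items. The upper bound comes from the {\em random walk non-adaptive strategy}~\cite{GNS16,GNS17}, which simulates the adaptive policy once and commits to the choices made in the simulation.

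Cascades are not independent, since they travel along the same edges. Chen and Peng~\cite{CP19} identified this as the obstacle to bounding the gap in the independent cascade (IC) model, and overcame it for arborescences under a cardinality constraint. They also examined the random walk strategy, and showed that it can lose a factor of $2$ on a directed line. This raises the question of how much of the theory for independent feedback survives. Does the random walk strategy have any useful guarantee for cascades? Is the gap still bounded regardless of the constraint?

We answer both questions. Let $k$ be the largest number of seeds that the constraint allows. We prove that
(i) on every directed graph, the random walk strategy activates each node with at least a $1/(16\ln(4k))$ fraction of the probability achieved by the adaptive policy, so the gap is $O(\log k)$ under every prefix-closed constraint (Section~\ref{sec:general});
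(ii) on out-arborescences the same strategy loses at most a factor of $e$ (Section~\ref{sec:out}); and
(iii) on in-arborescences with a travel budget the gap can be $\Omega(\log k)$ and $\Omega(\log n)$ (Section~\ref{sec:lower}).
Thus the gap is $\Theta(\log n)$, and the random walk strategy is optimal up to a constant factor in the worst case. To our knowledge, (i) is the first sublinear bound in $k$ for general directed graphs, even under a cardinality constraint, and (iii) is the first unbounded gap for the IC model with full-adoption feedback.

The main work is in (i). Under a general constraint we cannot mix seeds from different runs of the policy, so we must show that the seeds of a single run do not overlap too much in a fresh realization. We use a second moment argument, controlled by a potential function. The potential measures how much the success of the earlier seeds still depends on the inactive part of the graph. A seed that overlaps with earlier seeds raises the potential. We prove that its cascade, by activating nodes on the shared routes, also lowers the potential by an amount quadratic in the overlap. The two effects balance when the overlap is logarithmic. The argument allows the out-edges of each node to be arbitrarily correlated.

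The proofs of two lemmas and two claims are given in the appendix.

\subsection{Related Work}

Golovin and Krause~\cite{GK11} showed that IM with full-adoption feedback is adaptive submodular. Under a cardinality constraint, Chen and Peng~\cite{CP19} bounded the gap by $\frac{2e}{e-1}$ for in-arborescences, $2$ for out-arborescences and $\frac{e}{e-1}$ for one-directional bipartite graphs. D'Angelo, Poddar and Vinci~\cite{DPV23} proved the general bounds $k$ and $\lceil n^{1/3}\rceil$. The closest work is that of de Azevedo and Hennebelle~\cite{AH26}. They prove upper bounds of $O(\log n/\log\log n)$ for directed graphs, $2$ for bi-directed forests and $5\sqrt{k}$ for undirected graphs, the last one also under matroid constraints. They also prove a lower bound of $(3+\sqrt5)/2$. Under a cardinality constraint, our bound is exponentially better in $k$, and it improves their bound in $n$ whenever $\log k=o(\log n/\log\log n)$. Our lower bound shows that their bounds for directed graphs and forests do not extend to general constraints. The gap is constant under myopic feedback~\cite{PC19}, and unbounded under full-adoption feedback in general triggering models~\cite{CPST20}.

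For independent items, the gap is $\frac{e}{e-1}$ under a matroid constraint~\cite{AN16}. For prefix-closed constraints, Gupta, Nagarajan and Singla~\cite{GNS16,GNS17} introduced the random walk strategy and proved a bound of $3$, and Bradac, Singla and Zuzic~\cite{BSZ19} found the exact value $2$. Tang~\cite{Tang19} allows dependent items, with a bound in terms of a parameter that measures the dependence.

Several ingredients of our proofs are borrowed. The backward exploration in Section~\ref{sec:general} generates the reverse reachable sets of Borgs et al.~\cite{BBCL14}. Following the $L^2$ mass of a function while an algorithm reveals its variables is an idea of Schramm and Steif~\cite{SS10}, and entropy estimates along an exploration are used in percolation, for example by Dewan and Muirhead~\cite{DM23}. Claim~\ref{clm:nonadaptive} is a case of Lyons' bound on percolation in trees by electrical conductance~\cite{Lyons92,Marchal98}, combined with the Nash-Williams inequality; we include a direct proof. Tree metrics with geometrically decreasing lengths also appear in lower bounds for stochastic orienteering~\cite{BN15}.

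\section{Preliminaries}
\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with $n$ nodes. In the IC model, each edge is {\em live} with a given probability and {\em blocked} otherwise, independently of the other edges. The live edges form the {\em live-edge graph} $L$. A seed set $S$ activates the nodes reachable from it in $L$. We write $\sigma_u(S)$ for the probability that $u$ is activated, and $\sigma(S)=\sum_u\sigma_u(S)$ for the {\em influence spread}. Our general upper bound holds in a wider class of models.

\begin{Def}[Node-independent model]
A distribution of $L$ is {\em node-independent} if the sets of live out-edges of the different nodes are mutually independent.
\end{Def}

This class contains the IC model, and also epidemic models in which each node has its own random infectious period.

For $W\subseteq V$, we write $a\to_W b$ if there is a live path from $a$ to $b$, possibly of length zero, that has no node in $W$. Let $\Gamma_W(a,L)=\{b: a\to_W b \text{ in } L\}$. For a fixed set $C$, the event $\Gamma_W(a,L)=C$ depends only on the out-edges of nodes of $C$.

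An {\em adaptive policy} $\pi$ selects seeds one after another until it decides to stop. After each selection it learns the status of all out-edges of all active nodes. We denote its final seed set by $V(\pi,L)$, the probability that it activates $u$ by $\sigma_u(\pi)$, and its spread by $\sigma(\pi)=\sum_u\sigma_u(\pi)$. We treat deterministic policies; the bounds extend to randomized ones by conditioning on their coins. A history with active set $W$ is an event determined by the out-edges of $W$, and it implies that no live edge leaves $W$. This gives the following fact.

\begin{fact}
\label{fact:markov}
In a node-independent model, condition on any history with active set $W$. The out-edges of the nodes outside $W$ keep their original distribution, and the nodes newly activated by the next seed $s$ are exactly those of $\Gamma_W(s,L)$.
\end{fact}

\begin{Def}[Prefix-closed constraint]
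A {\em prefix-closed constraint} is a nonempty family $\cC$ of sequences of distinct nodes that contains all prefixes of its members. Its {\em rank} $k\ge1$ is the length of a longest member. A policy is {\em feasible} if its sequence of seeds always belongs to $\cC$.
\end{Def}

Every downward-closed family of sets gives such a constraint. One example is a {\em travel budget}: the nodes and a depot are points of a metric space, and a seed set is feasible if it can be visited by a round trip from the depot of at most a given length.

\begin{Def}[Adaptivity gap]
Let $\OPT_A(G,\cC)$ be the largest spread of a feasible policy, and let $\OPT_N(G,\cC)$ be the largest spread of the node set of a member of $\cC$. The {\em adaptivity gap} of the instance is $\OPT_A(G,\cC)/\OPT_N(G,\cC)$.
\end{Def}

\begin{Def}[Random walk non-adaptive strategy~\cite{GNS16}]
The strategy $\cW(\pi)$ samples a live-edge graph $L$ and outputs the seed set $V(\pi,L)$. The set is then evaluated on an independent live-edge graph $L'$, so that $\sigma_u(\cW(\pi))=\E_L[\sigma_u(V(\pi,L))]$.
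\end{Def}

If $\pi$ is feasible, then so is every output of $\cW(\pi)$. Hence $\sum_u\sigma_u(\cW(\pi))\le\OPT_N(G,\cC)$.

\section{Adaptivity Gap for General Graphs}
\label{sec:general}

This section proves our main upper bound.

\begin{thm}
\label{thm:upper}
Consider any node-independent model on any directed graph. For every policy $\pi$ that selects at most $k$ seeds and every node $u$,
\[
\sigma_u(\pi)\le 16\ln(4k)\cdot\sigma_u(\cW(\pi)).
\]
Consequently, the adaptivity gap under any prefix-closed constraint of rank $k$ is at most $16\ln(4k)$.
\end{thm}

Since the guarantee holds node by node, it also applies when the nodes have nonnegative weights.

We first outline the proof. Fix $u$ and run $\pi$ on $L$. Let $Z$ count the seeds that reach $u$ in the independent graph $L'$ while avoiding the nodes that were active when they were selected. The mean of $Z$ is exactly $\sigma_u(\pi)$, and $\cW(\pi)$ activates $u$ whenever $Z>0$. It therefore suffices to bound $\E[Z^2]$, which is a sum of overlaps between each seed and the earlier ones. A new seed avoids the active set $W$, so it can only be correlated with the earlier seeds through the part of $L'$ that leads to $u$ outside $W$. We measure this dependence by an {\em energy}. Lemma~\ref{lem:drop} bounds from below the energy that one cascade removes. Together with an entropy estimate (Lemma~\ref{lem:entropy}), it bounds the overlap of a seed in terms of the energy removed by its own cascade (Lemma~\ref{lem:overlap}). The total energy removed is at most $\E[Z^2]$, so $\E[Z^2]$ is bounded in terms of its own square root.

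Throughout the section, $u$ is fixed, and $\E'$ and $\Pr'$ refer to $L'$ alone.

\medskip
\noindent{\bf Backward Exploration.\ \ }
Fix a total order on $E$ and a set $W\subseteq V\setminus\{u\}$. The {\em $W$-exploration} of $L'$ maintains a set $B$, initially $\{u\}$. At each step it queries the first unqueried edge $(v,w)$ with $w\in B$ and $v\notin B\cup W$, and adds $v$ to $B$ if this edge is live. It stops when there is no such edge. At that point $B=\{v:v\to_W u\}$. We denote the complete list of queries and answers by $\tau_W$.

A {\em state} $\omega$ is a list of queries and answers after which the exploration has not yet stopped. We also write $\omega$ for the event that $L'$ agrees with the list. The state determines the current set $B_\omega$ and the next edge $(v_\omega,w_\omega)$. Let $\omega^+$ and $\omega^-$ be the events that $\omega$ holds and this edge is live or blocked, respectively. Let $\Omega_W$ be the set of states for which both events have positive probability. For $\omega\in\Omega_W$ and a function $Y$ of $L'$, define
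\[
p_\omega=\Pr{}'[\omega^+\mid\omega],\qquad
\nu_\omega=\Pr{}'[\omega]\,p_\omega(1-p_\omega),\qquad
\Delta_Y(\omega)=\E'[Y\mid\omega^+]-\E'[Y\mid\omega^-].
\]

\begin{Def}[Energy]
The {\em energy} of $Y$ outside $W$ is $\En_W(Y)=\E'\big[(\E'[Y\mid\tau_W])^2\big]$.
\end{Def}

By Jensen's inequality, $\En_W(Y)\le\E'[Y^2]$. The conditional expectation of $Y$ is a martingale along the exploration, and martingale increments are orthogonal. Therefore
\begin{align}
\En_W(Y)&=(\E'Y)^2+\sum_{\omega\in\Omega_W}\nu_\omega\Delta_Y(\omega)^2,\label{eq:energy}\\
\E'[Yg]&=\E'Y\cdot\E'g+\sum_{\omega\in\Omega_W}\nu_\omega\Delta_Y(\omega)\Delta_g(\omega)
\qquad\text{for every function $g$ of $\tau_W$.}\label{eq:cov}
\end{align}

\begin{Def}[Admissible function]
A function of $L'$ is {\em $W$-admissible} if it is a nonnegative linear combination of indicators $\one[a\to_{W'}u]$ with $a\in V$ and $W'\subseteq W$.
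\end{Def}

In the next three lemmas we fix $W\subseteq V\setminus\{u\}$, a node $s\notin W$ and a $W$-admissible function $Y$. We write
\[
g=\one[s\to_W u\text{ in }L'],\qquad q=\E'g,\qquad M(\omega)=\E'[g\mid\omega^+],\qquad \Gamma=\Gamma_W(s,L).
\]
Note that $g$ is a function of $\tau_W$. The expected energy removed by the cascade of $s$ is
\[
D=\En_W(Y)-\E_L\big[\one[u\notin\Gamma]\,\En_{W\cup\Gamma}(Y)\big],
\]
where the expression inside the expectation is zero when $u\in\Gamma$. The first lemma is the key step. It says that the cascade removes at least the fraction $M(\omega)$ of each term of the sum in~\eqref{eq:energy}. The bound is aggregate: it need not hold term by term for a fixed $L'$.

\begin{lem}
\label{lem:drop}
$\displaystyle D\ \ge\ q\,(\E'Y)^2+\sum_{\omega\in\Omega_W}\nu_\omega M(\omega)\Delta_Y(\omega)^2$.
\end{lem}

The second lemma concerns $g$ alone, and it is the source of the logarithm.

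\begin{lem}
\label{lem:entropy}
For every integer $k\ge1$,
\[
\frac{q^2}{q+1/k}+\sum_{\omega\in\Omega_W}\nu_\omega\frac{\Delta_g(\omega)^2}{M(\omega)+1/k}\ \le\ 2q\ln(4k).
\]
\end{lem}

The weights in the two lemmas are reciprocal up to the shift by $1/k$, which lets us combine them.

\begin{lem}
\label{lem:overlap}
For every integer $k\ge1$, we have $\big(\E'[Yg]\big)^2\le 2q\ln(4k)\,\big(D+\En_W(Y)/k\big)$.
\end{lem}

\begin{proof}
Apply the Cauchy--Schwarz inequality to~\eqref{eq:cov}, with weight $q+1/k$ on the first term and weight $M(\omega)+1/k$ on the term of $\omega$. One factor is the left-hand side of Lemma~\ref{lem:entropy}. The other is
\[
(q+1/k)(\E'Y)^2+\sum_{\omega\in\Omega_W}\nu_\omega\big(M(\omega)+1/k\big)\Delta_Y(\omega)^2,
\]
which is at most $D+\En_W(Y)/k$ by Lemma~\ref{lem:drop} and~\eqref{eq:energy}.
\end{proof}

We now sum this inequality along a run of the policy.

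\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run $\pi$ on $L$. For $1\le t\le k$, let $s_t$ be the $t$-th seed, if there is one, and let $W_t$ be the active set after step $t$. We set $W_0=\emptyset$, and $W_t=W_{t-1}$ once the policy has stopped. Let $\mathcal F_t$ be the history up to step $t$. Call step $t$ {\em relevant} if $s_t$ exists and neither $s_t$ nor $u$ is in $W_{t-1}$. Define
\[
g_t=\one[s_t\to_{W_{t-1}}u\text{ in }L']
\]
if step $t$ is relevant, and $g_t=0$ otherwise. Put
\[
Z_t=g_1+\dots+g_t,\qquad Z=Z_k,\qquad q_t=\E'g_t,\qquad c_t=\E'[Z_tg_t].
\]
As functions of $L'$, both $g_t$ and $Z_t$ are determined by $\mathcal F_{t-1}$, and $Z_t$ is $W_{t-1}$-admissible at a relevant step. By Fact~\ref{fact:markov}, $q_t$ is the probability, given $\mathcal F_{t-1}$, that $u$ becomes active at step $t$. Since $Z_t^2-Z_{t-1}^2=2Z_tg_t-g_t$, we have
\begin{equation}
\label{eq:moments}
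\E Z=\sum_{t}\E q_t=\sigma_u(\pi),\qquad \E[Z^2]=\sum_{t}\E[2c_t-q_t].
\end{equation}

Define the potential $P_t=\En_{W_t}(Z_t)$ if $u\notin W_t$, and $P_t=0$ otherwise. Thus $P_0=0$ and $P_t\ge0$. Define also
\[
\widehat P_t=P_{t-1}+2c_t-q_t,\qquad D_t=\widehat P_t-\E[P_t\mid\mathcal F_{t-1}].
\]
At an irrelevant step, $c_t=q_t=D_t=0$ and $\widehat P_t=P_{t-1}$. At a relevant step, $g_t$ is a function of $\tau_{W_{t-1}}$, so
\[
\En_{W_{t-1}}(Z_t)=\En_{W_{t-1}}(Z_{t-1})+2\E'[Z_{t-1}g_t]+q_t=\widehat P_t .
\]
By Fact~\ref{fact:markov}, $D_t$ is then the quantity $D$ for $W=W_{t-1}$, $s=s_t$ and $Y=Z_t$. Hence, at every step, $D_t\ge0$, $0\le\widehat P_t\le\E'[Z^2]$, and by Lemma~\ref{lem:overlap},
\begin{equation}
\label{eq:step}
c_t^2\le 2\ln(4k)\,q_t\,\big(D_t+\widehat P_t/k\big).
\end{equation}
The potential telescopes, and~\eqref{eq:moments} gives
\[
\sum_t\E D_t=\E[P_0-P_k]+\sum_t\E[2c_t-q_t]\le\E[Z^2].
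\]
Moreover, $\sum_{t=1}^k\E[\widehat P_t/k]\le\E[Z^2]$. From~\eqref{eq:moments}, \eqref{eq:step} and the Cauchy--Schwarz inequality we obtain
\[
\E[Z^2]\le2\sum_t\E c_t\le 2\sqrt{2\ln(4k)\,\E Z}\cdot\sqrt{2\,\E[Z^2]}.
\]
Thus $\E[Z^2]\le16\ln(4k)\,\E Z$. If $Z>0$, then some node of $V(\pi,L)$ reaches $u$ in $L'$. We may assume $\E Z>0$, and then
\[
\sigma_u(\cW(\pi))\ge\Pr[Z>0]\ge\frac{(\E Z)^2}{\E[Z^2]}\ge\frac{\sigma_u(\pi)}{16\ln(4k)}.
\]
Summing over $u$ for an optimal feasible policy bounds the adaptivity gap.
\end{proof}

In particular, any $\alpha$-approximation algorithm for the non-adaptive problem under $\cC$ is a $16\alpha\ln(4k)$-approximation to the optimal adaptive policy.

\section{Adaptivity Gap for Out-arborescence}
\label{sec:out}

An {\em out-arborescence} is a rooted tree with all edges directed away from the root, and an {\em in-arborescence} has all edges directed towards the root. On out-arborescences the logarithm is not needed.

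\begin{thm}
\label{thm:out}
In the IC model on an out-arborescence, $\sigma_u(\pi)\le e\cdot\sigma_u(\cW(\pi))$ for every policy $\pi$ and node $u$. Consequently, the adaptivity gap under any prefix-closed constraint is at most $e$.
\end{thm}

\begin{proof}
Ignore edges of probability zero. As in~\cite{CP19}, we use that the nodes which can reach $u$ form a directed line ending at $u$. For a node $v$ on this line, let $r_v>0$ be the probability that $v$ reaches $u$. These numbers do not decrease towards $u$. Call a node of the line {\em available} if neither it nor any later node of the line is active. A seed that is not available cannot activate an available node.

During a run of $\pi$, let $x$ be the largest value $r_s$ of a seed $s$ that was available when selected, with $x=0$ initially. Let $b$ be the smallest value $r_v$ of an available node, with $b=\infty$ if there is none. Put $\Psi=\max\{ex-b,0\}$, which is initially zero.

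Suppose that $\pi$ selects an available seed $s$, and let $y=r_s$. Then $y\ge b$ and $y\ge x$. This step activates $u$ with probability $y$ and changes $x$ to $y$. The cascade reaches a later node $v$ of the line with probability $y/r_v$. These events are nested, so we may represent them as $U\le y/r_v$ for a uniform variable $U\in(0,1]$. The new value of $b$ is then larger than $y/U$. The new value $\Psi'$ of $\Psi$ therefore satisfies
\[
\E\Psi'\le y\int_{1/e}^1\Big(e-\frac1z\Big)\,dz=(e-2)y.
\]
It follows that
\[
y-e(y-x)+\E\Psi'\le ex-y\le ex-b\le\Psi .
\]
The other steps cannot activate $u$ and do not change $x$ or $b$. Summing over the run gives $\sigma_u(\pi)\le e\,\E[x_{\rm final}]$. Finally, $x_{\rm final}\le\sigma_u(V(\pi,L))$.
\end{proof}

\section{Lower Bounds on the Adaptivity Gap}
\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight up to a constant factor. Reversing the direction of the tree in Theorem~\ref{thm:out} is enough.

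\begin{thm}
\label{thm:lower}
For every integer $H\ge1$, there is an instance of the IC model on an in-arborescence with at most $9^H$ nodes, together with a travel budget of rank at most $3^H$ in a tree metric, whose adaptivity gap is at least $H/35$.
\end{thm}

\begin{proof}
Let $T$ be the complete ternary tree of depth $H$ with root $\rho$. Direct its edges towards $\rho$ and make each live with probability $1/2$. Append to $\rho$ a directed path of $m=H3^H$ new nodes, whose edges are always live. The result $G$ is an in-arborescence. Since $|T|\le\frac32 3^H$, it has at most $(H+\frac32)3^H\le9^H$ nodes.

For the metric, take a copy of $T$ in which each edge between depths $j-1$ and $j$ has length $2^{-j}$. The depot is the root of the copy, and each leaf of $T$ is placed at its copy. Every other node of $G$ is joined to the depot by its own edge of length $9H$. The travel budget is $8H$.

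For a set $S$ of leaves, let $N_j(S)$ be the number of nodes of $T$ at depth $j$ whose subtree meets $S$, and let
\[
\cost(S)=\sum_{j=1}^H2^{-j}N_j(S).
\]
The shortest round trip through $S$ has length $2\,\cost(S)$. So the feasible sets are exactly the sets of leaves with $\cost(S)\le4H$, and the rank is at most $3^H$. We use two claims.

\begin{clm}
\label{clm:adaptive}
Some feasible policy activates $\rho$ with probability at least $1/2$.
\end{clm}

\begin{clm}
\label{clm:nonadaptive}
Every feasible seed set activates $\rho$ with probability at most $16/H$.
\end{clm}

The first claim gives $\OPT_A\ge m/2=H3^H/2$. The second gives $\OPT_N\le|T|+16m/H\le\frac{35}{2}3^H$. The ratio is at least $H/35$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{cor}
In the IC model with full-adoption feedback, the worst-case adaptivity gap under prefix-closed constraints is $\Theta(\log k)$ over instances of rank at most $k$, and $\Theta(\log n)$ over instances with at most $n$ nodes. Both statements remain true for downward-closed constraints on in-arborescences.
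\end{cor}

\noindent{\bf Discussion on Existing Approaches.\ \ }
Chen and Peng~\cite{CP19} showed on a directed line that neither the multilinear extension nor the random walk strategy can prove a bound below $2$. For the random walk strategy we now know the worst-case loss: it is $\Theta(\log k)$, because on the instance above it outputs only feasible sets. The same instance explains why constraints matter for cascades. The policy of Claim~\ref{clm:adaptive} enters about two children of each node that it visits, and it uses the feedback to decide where a third is needed. A fixed set within the budget can also afford about two children per node. With edge probability $1/2$, this resembles a critical branching process, which survives $H$ generations with probability $O(1/H)$.

\section{Conclusion}

The correlation between cascades raises the adaptivity gap under general constraints from $2$ to $\Theta(\log n)$, and one simulated run of the adaptive policy attains this bound on every graph. We have not optimized the constants, and the leading constant remains to be determined. Our lower bound uses a travel budget, so our results do not decide whether the gap under a cardinality or matroid constraint is constant. It would also be interesting to know whether Theorem~\ref{thm:upper} extends from the number of active nodes to an arbitrary monotone submodular function of the active set.

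\clearpage
\section*{Appendix}
\appendix

\section{Missing Proofs from Section~\ref{sec:general}}

For a state $\omega$ of the $W$-exploration, let $B_\omega^+=B_\omega\cup\{v_\omega\}$. This set contains $u$ and is disjoint from $W$. Every edge queried in $\omega$ has its head in $B_\omega$, and every edge found live also has its tail in $B_\omega$.

Let $C\subseteq V\setminus W$ be disjoint from $B_\omega^+$. Then all answers in $\omega$ about edges with tail in $C$ are ``blocked''. Let $\omega_C$ be the event that $L'$ agrees with the remaining answers, those about edges with tail outside $C$. Define $\omega_C^+$ and $\omega_C^-$ by requiring in addition that $(v_\omega,w_\omega)$ is live or blocked. For $\omega\in\Omega_W$, put
\[
\Delta_Y^C(\omega)=\E'[Y\mid\omega_C^+]-\E'[Y\mid\omega_C^-].
\]
Each of these events is an intersection of events about the out-edges of single nodes, so conditioning on it preserves the independence between nodes. In particular, $\Pr'[\omega_C^+\mid\omega_C]=p_\omega$, because $v_\omega\notin C$.

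We first show that forgetting the answers about $C$ can only decrease an increment.

\begin{lem}
\label{lem:forget}
Let $\omega\in\Omega_W$, and let $C\subseteq V\setminus W$ be disjoint from $B_\omega^+$. For every $W$-admissible $Y$, we have $0\le\Delta_Y^C(\omega)\le\Delta_Y(\omega)$. Moreover, for $a\in V$ and $W'\subseteq W$,
\begin{equation}
\label{eq:miss}
\Pr{}'\big[a\not\to_{W'}u\mid\omega_C^+\big]=\Pr{}'\big[\Gamma_{W'}(a,L')\cap B_\omega^+=\emptyset\mid\omega_C\big].
\end{equation}
\end{lem}

\begin{proof}
By linearity, we may assume that $Y=\one[a\to_{W'}u]$ with $W'\subseteq W$. Let $K=\Gamma_{W'}(a,L')$.

On the event $\omega_C$, every node of $B_\omega$ reaches $u$ by a live path inside $B_\omega$, and this path avoids $W'$. Hence $Y=0$ if and only if $K\cap B_\omega=\emptyset$. In the same way, on $\omega_C^+$ we have $Y=0$ if and only if $K\cap B_\omega^+=\emptyset$. This last event does not depend on the out-edges of $v_\omega$. So it has the same probability given $\omega_C$, given $\omega_C^+$ and given $\omega_C^-$. This proves~\eqref{eq:miss}, and it also gives
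\begin{align*}
\Delta_Y^C(\omega)
&=\Pr{}'[K\cap B_\omega=\emptyset\mid\omega_C^-]-\Pr{}'[K\cap B_\omega^+=\emptyset\mid\omega_C^-]\\
&=\sum_{A:\ v_\omega\in A,\ A\cap B_\omega=\emptyset}\Pr{}'[K=A\mid\omega_C^-]\ \ge\ 0 .
\end{align*}
The case $C=\emptyset$ is the same formula for $\Delta_Y(\omega)$, with $\omega^-$ in place of $\omega_C^-$. We compare the two sums term by term.

Fix a set $A$ in the sum. Write $\omega^-=\omega_C^-\cap F_1\cap F_2$, where $F_1$ consists of the answers about edges with tail in $C\cap A$, and $F_2$ of those with tail in $C\setminus A$. The event $K=A$ depends only on the out-edges of $A$, so conditioning on $F_2$ does not affect it. It also implies $F_1$: a live edge from $A$ into $B_\omega$ would put its head in $K$, since $B_\omega\cap W'=\emptyset$. Finally, $F_1$ is independent of $\omega_C^-$. Therefore
\[
\Pr{}'[K=A\mid\omega^-]=\frac{\Pr'[K=A\mid\omega_C^-]}{\Pr'[F_1]}\ge\Pr{}'[K=A\mid\omega_C^-].\qedhere
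\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
Fix a set $C$ with $u\notin C$ and $\Pr_L[\Gamma=C]>0$. In particular, $C\subseteq V\setminus W$. We first describe the $(W\cup C)$-exploration in terms of the $W$-exploration.

Run the $W$-exploration on $L'$ after blocking all out-edges of $C$. Queries to these edges never change $B$. Since the order on edges is fixed, the other queries are exactly those of the $(W\cup C)$-exploration of $L'$, in the same order. Thus, deleting the answers about edges with tail in $C$ is a bijection from the states $\omega$ of the $W$-exploration with $C\cap B_\omega^+=\emptyset$ to the states of the $(W\cup C)$-exploration. The image of $\omega$ is the event $\omega_C$, and its next edge is $(v_\omega,w_\omega)$.

Let $\omega$ be such a state. The event $\Gamma=C$ depends only on the out-edges of $C$ in $L$, and it forces all edges from $C$ to $B_\omega$ to be blocked. The event $\omega_C$ depends only on the out-edges of the other nodes. As $L$ and $L'$ have the same distribution,
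\begin{equation}
\label{eq:swap}
\Pr{}_L[\Gamma=C]\cdot\Pr{}'[\omega_C]=\Pr{}_L[\Gamma=C\text{ and $L$ agrees with }\omega].
\end{equation}
In particular, $\Pr'[\omega_C]>0$ if and only if $\Pr'[\omega]>0$. Hence the bijection maps $\{\omega\in\Omega_W:C\cap B_\omega^+=\emptyset\}$ onto $\Omega_{W\cup C}$. Applying~\eqref{eq:energy} to $W\cup C$ and then Lemma~\ref{lem:forget}, we get
\begin{align}
\En_{W\cup C}(Y)
&=(\E'Y)^2+\sum_{\omega\in\Omega_W:\ C\cap B_\omega^+=\emptyset}\Pr{}'[\omega_C]\,p_\omega(1-p_\omega)\,\Delta_Y^C(\omega)^2\notag\\
&\le(\E'Y)^2+\sum_{\omega\in\Omega_W:\ C\cap B_\omega^+=\emptyset}\Pr{}'[\omega_C]\,p_\omega(1-p_\omega)\,\Delta_Y(\omega)^2.\label{eq:masked}
\end{align}

Now multiply~\eqref{eq:masked} by $\Pr_L[\Gamma=C]$ and sum over all $C$ with $u\notin C$. The coefficient of $(\E'Y)^2$ becomes $1-q$. For a fixed $\omega\in\Omega_W$, the condition $C\cap B_\omega^+=\emptyset$ already implies $u\notin C$. By~\eqref{eq:swap},
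\[
\sum_{C:\ C\cap B_\omega^+=\emptyset}\Pr{}_L[\Gamma=C]\,\Pr{}'[\omega_C]
=\Pr{}'[\omega]\cdot\Pr{}'\big[\Gamma_W(s,L')\cap B_\omega^+=\emptyset\mid\omega\big]
=\Pr{}'[\omega]\,\big(1-M(\omega)\big).
\]
The last equality is~\eqref{eq:miss} with $a=s$, $W'=W$ and $C=\emptyset$. Therefore
\[
\E_L\big[\one[u\notin\Gamma]\,\En_{W\cup\Gamma}(Y)\big]\le(1-q)(\E'Y)^2+\sum_{\omega\in\Omega_W}\nu_\omega\big(1-M(\omega)\big)\Delta_Y(\omega)^2.
\]
Subtracting this from~\eqref{eq:energy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\delta=1/k$ and $h(x)=(x+\delta)\ln(x+\delta)$. For $\omega\in\Omega_W$, let $M^-(\omega)=\E'[g\mid\omega^-]$. The function $g$ is $W$-admissible, so $M^-(\omega)\le M(\omega)$ by Lemma~\ref{lem:forget}. On the interval between these two values, $h''(x)=1/(x+\delta)\ge1/(M(\omega)+\delta)$. Hence
\[
p_\omega h(M(\omega))+(1-p_\omega)h(M^-(\omega))-h\big(\E'[g\mid\omega]\big)\ \ge\ \frac{p_\omega(1-p_\omega)\,\Delta_g(\omega)^2}{2\,(M(\omega)+\delta)}.
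\]
Multiply by $\Pr'[\omega]$ and sum over $\Omega_W$. The conditional expectation of $g$ starts at $q$, ends at $g$, and changes only at states of $\Omega_W$. So the left-hand side telescopes to $\E'[h(g)]-h(q)$. Using $g\in\{0,1\}$ and $h(q)\ge h(0)+qh'(0)$, we obtain
\[
\sum_{\omega\in\Omega_W}\nu_\omega\frac{\Delta_g(\omega)^2}{M(\omega)+\delta}
\le2q\big(h(1)-h(0)-h'(0)\big)
=2q\Big(\big(1+\tfrac1k\big)\ln(k+1)-1\Big).
\]
Finally, $q^2/(q+\delta)\le q$, and
\[
\big(1+\tfrac1k\big)\ln(k+1)=\ln k+\ln\big(1+\tfrac1k\big)+\frac{\ln(k+1)}{k}\le\ln k+2\ln2=\ln(4k).\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Claim~\ref{clm:adaptive}]
First ignore the budget, and define a recursive procedure $\textsc{Try}(v)$. If $v$ is a leaf, it seeds $v$. Otherwise it calls $\textsc{Try}$ on the three children of $v$ in turn, stopping as soon as $v$ is active. The policy is $\textsc{Try}(\rho)$.

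When $\textsc{Try}(v)$ is called, no edge in the subtree of $v$ has been observed, and neither has the out-edge of $v$. Let $h_d$ be the probability that the call activates $v$, where $d$ is the height of $v$. Then
\[
h_0=1,\qquad h_{d+1}=1-(1-h_d/2)^3 .
\]
The map $h\mapsto1-(1-h/2)^3$ is increasing. It sends $1$ to $7/8$, and it sends $3/4$ to $387/512>3/4$. So the sequence $h_d$ is nonincreasing and stays above $3/4$.

A call at height $d+1$ makes, in expectation,
\[
1+(1-h_d/2)+(1-h_d/2)^2=\frac{2h_{d+1}}{h_d}\le2
\]
calls to children. Whether a child is called is independent of the edges in its subtree. Hence the expected number of calls at depth $j$ is at most $2^j$. If $S$ is the final seed set, this number of calls is exactly $N_j(S)$. Thus $\E[\cost(S)]\le H$, and $\Pr[\cost(S)>4H]\le1/4$ by Markov's inequality.

Now stop the policy just before it would select a seed that makes the cost exceed $4H$. The stopped policy is feasible, and it activates $\rho$ with probability at least $3/4-1/4=1/2$.
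\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:nonadaptive}]
Let $S$ be a nonempty feasible set, and write $N_j=N_j(S)$. For a node $v$ of $T$, let $y_v=\sigma_v(S)$ and $a_v=\varphi(y_v)$, where $\varphi(y)=y/(2-y)$. For $y,y'\in[0,1]$, direct calculation gives
\[
\varphi\big(1-(1-y)(1-y')\big)=\frac{\varphi(y)+\varphi(y')}{1+\varphi(y)\varphi(y')}\le\varphi(y)+\varphi(y'),
\qquad
\varphi(y/2)=\frac{\varphi(y)}{2+\varphi(y)} .
\]
An internal node $v$ is not a seed, so $y_v=1-\prod_c(1-y_c/2)$, where $c$ ranges over its children. Therefore
\[
a_v\le\sum_c\frac{a_c}{2+a_c}.
\]
Let $A_j>0$ be the sum of $a_v$ over the nodes at depth $j$. Exactly $N_j$ of its terms are nonzero. By the concavity of $a\mapsto a/(2+a)$,
\[
A_{j-1}\le\frac{A_j}{2+A_j/N_j},\qquad\text{that is,}\qquad
\frac{2^{j-1}}{A_{j-1}}\ge\frac{2^j}{A_j}+\frac{2^{j-1}}{N_j}.
\]
Summing over $j=1,\dots,H$ and applying the Cauchy--Schwarz inequality gives
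\[
\frac1{a_\rho}\ge\frac12\sum_{j=1}^H\frac{2^j}{N_j}\ge\frac{H^2}{2\,\cost(S)}\ge\frac H8 .
\]
Hence $y_\rho\le2a_\rho\le16/H$.
\end{proof}

\end{document}
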